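# A Short Convergence Proof for First Order Meta Stackelberg Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan et al. (2023) model adversarial federated learning as a Bayesian Stackelberg Markov game. Their main theorem states that meta-Stackelberg learning (meta-SL) reaches a first-order $\varepsilon$-equilibrium in $O(\varepsilon^{-2})$ iterations, with $O(\log\varepsilon^{-1})$ attacker steps per iteration and batches of size $O(\varepsilon^{-4})$. We give a short, self-contained proof that never differentiates the defender's value function and never tracks a best response. The main step is to apply the attacker's Polyak–Łojasiewicz inequality at the new defense and the old attack. The proof uses fewer assumptions, covers projection and inexact defender gradients, and needs batches of size only $O(\varepsilon^{-2})$.

## 1 Introduction

A federated learning (FL) server must often choose a defense without knowing which poisoning or backdoor attack it will meet. Pan et al. (2023) propose to pre-train an adaptable defense against a population of simulated attackers. Their algorithm, meta-SL, alternates several gradient steps for the attackers with one for the defender. Their Theorem 4.7 bounds its complexity when the game is strictly competitive and a Polyak–Łojasiewicz (PL) condition holds.

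The existing proof follows the route of Nouiehed et al. (2019). The PL condition implies quadratic growth, which makes best responses Lipschitz stable. Stability leads to a Danskin-type formula for the gradient of the defender's value $V$, and to the smoothness of $V$. Quadratic growth is then used again to show that meta-SL approximately follows $\nabla V$.

All of these steps can be skipped. The equilibrium conditions do not mention $\nabla V$, so it is enough to show that $V$ increases. Freeze the attack and move the defense a distance $r$ uphill. The defender's gain is linear in $r$. The attacker's gradient, which was almost zero, is now $O(r)$. By the PL inequality, re-optimizing the attack can take back only $O(r^2)$.

**Our contributions** are as follows. Related work, including the closest precedents for this idea, is discussed in Appendix C.

- We replace the sensitivity analysis of best responses by one elementary inequality (Lemma 4.5).
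- We deduce the complexity theorem (Theorem 4.8) from this inequality and the usual inner-loop contraction. The whole proof is in Appendix B.
- We drop the PL condition on the defender's utility, the bounded-gradient assumption, unbiasedness, and all second derivatives of the utilities. The batch size falls from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2})$.

We read the theorem as its original proof does: the defender's stationarity condition is averaged over attack types, and the defender's gradient is accurate. Appendix A shows that the statement is false without either convention.

## 2 Model Formulation

A defender $\mathcal D$ plays a Markov game with horizon $H$ and discount $\gamma\in(0,1)$ against an attacker $\mathcal A$. The attacker's private type $\xi$ is drawn from a prior $Q$ on a finite set $\Xi$. We write $\mathbb E_\xi$ for the average over $Q$, and $\mathbb E$ for expectation over the randomness of the algorithm.

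The defender's policy parameter $\theta$ lies in a compact convex subset $\Theta$ of a Euclidean space, with diameter $D_\Theta$. The attacker's parameter $\phi$ ranges over a Euclidean space $\Phi$. Player $i\in\{\mathcal D,\mathcal A\}$ has reward $r_i$ and expected discounted return $J_i(\theta,\phi,\xi)$.

## 3 Meta-Stackelberg Equilibrium

The defender adapts by one policy gradient step, computed from trajectories $\tau$ drawn under $(\theta,\phi,\xi)$. The utilities after adaptation are

$$
\mathcal L_i(\theta,\phi,\xi)=\mathbb E_{\tau}\,J_i\big(\theta+\eta\hat\nabla_\theta J_{\mathcal D}(\tau),\phi,\xi\big),\qquad i\in\{\mathcal D,\mathcal A\}.
$$

In a meta-Stackelberg equilibrium, each type chooses $\phi_\xi$ to maximize $\mathcal L_{\mathcal A}(\theta,\cdot,\xi)$. The defender anticipates these responses and maximizes the resulting value $V(\theta)$ of $\mathbb E_\xi\mathcal L_{\mathcal D}(\theta,\phi_\xi,\xi)$. We call $\boldsymbol\phi=(\phi_\xi)_{\xi\in\Xi}$ an *attack profile* and put

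$$
g(\theta,\boldsymbol\phi)=\mathbb E_\xi\nabla_\theta\mathcal L_{\mathcal D}(\theta,\phi_\xi,\xi).
$$

## 4 Meta-Stackelberg Learning

### 4.1 The Algorithm

Meta-SL starts from $\theta^0\in\Theta$ and stores one attack policy per type, initially $\phi^{\rm init}_\xi$. Iteration $t=0,\dots,N_{\mathcal D}-1$ has three steps.

**Step 1: attack sampling.** Draw a batch $S_t$ of types from $Q$. Taking $S_t=\Xi$ is also allowed.

**Step 2: attacker update.** Starting from the stored policy $\phi^t_\xi(0)$, take $N_{\mathcal A}$ steps

$$
\phi_\xi^t(k+1)=\phi_\xi^t(k)+\kappa_{\mathcal A}\big(\nabla_\phi\mathcal L_{\mathcal A}(\theta^t,\phi_\xi^t(k),\xi)+z_\xi^t(k)\big).
$$

Here $z^t_\xi(k)$ is the error of a gradient estimate based on $N_b$ trajectories. Set $\phi^t_\xi=\phi^t_\xi(N_{\mathcal A})$, and store it if $\xi\in S_t$.

**Step 3: defender update.** With $\Pi_\Theta$ the Euclidean projection, set

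$$
\theta^{t+1}=\Pi_\Theta\big(\theta^t+\kappa_{\mathcal D}(g(\theta^t,\boldsymbol\phi^t)+e^t)\big).
$$

Here $e^t$ is the total error of the defender's gradient estimate, including the error from sampling types.

For $\xi\notin S_t$, Step 2 only serves to define $\boldsymbol\phi^t$. Those loops need to be executed only for the iteration that is returned.

### 4.2 First-order Approximate Meta Equilibrium

Define the defender's residual by

$$
R(\theta,\boldsymbol\phi)=\max\{\langle g(\theta,\boldsymbol\phi),u\rangle:\ \theta+u\in\Theta,\ \|u\|\le1\}.
$$

The attacker is unconstrained, so its corresponding residual is the norm of its gradient.

**Definition 4.1.** A random pair $(\theta,\boldsymbol\phi)$ is an *$\varepsilon$-meta first-order Stackelberg equilibrium* ($\varepsilon$-meta-FOSE) if

$$
\mathbb E\,R(\theta,\boldsymbol\phi)\le\varepsilon
\qquad\text{and}\qquad
\mathbb E\|\nabla_\phi\mathcal L_{\mathcal A}(\theta,\phi_\xi,\xi)\|\le\varepsilon\quad\text{for every }\xi\in\Xi .
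$$

### 4.3 Sufficiency of a Frozen Attack in Strictly Competitive Games

**Assumption 4.2 (Strict competitiveness).** There are constants $c<0$ and $d$ with $\mathcal L_{\mathcal D}=c\mathcal L_{\mathcal A}+d$.

Pan et al. assume such a relation between the rewards. Taking discounted sums and expectations gives Assumption 4.2 with the same $c$.

**Assumption 4.3 (Attacker's PL condition).** There is $\mu>0$ such that, for all $\theta,\phi,\xi$,

$$
h_\xi(\theta,\phi):=\sup_{\phi'}\mathcal L_{\mathcal A}(\theta,\phi',\xi)-\mathcal L_{\mathcal A}(\theta,\phi,\xi)\le\frac1{2\mu}\|\nabla_\phi\mathcal L_{\mathcal A}(\theta,\phi,\xi)\|^2 .
$$

**Assumption 4.4 (Smoothness).** The utilities are continuously differentiable. The gradient $\nabla_\theta\mathcal L_{\mathcal D}$ is $L_{11}$-Lipschitz in $\theta$. The gradient $\nabla_\phi\mathcal L_{\mathcal A}$ is $L_{21}$-Lipschitz in $\phi$ and $\ell$-Lipschitz in $\theta$.

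Under strict competitiveness, this follows from Assumption D.2 of Pan et al., with $\ell=L_{12}/|c|$ in their notation. Enlarging constants if necessary, we take $L_{11}>0$ and $L_{21}\ge\mu$. Put

$$
L=L_{11}+|c|\ell^2/\mu .
$$

By Assumption 4.2, maximizing $\mathcal L_{\mathcal A}$ in $\phi$ is the same as minimizing $\mathcal L_{\mathcal D}$. Hence, for *every* attack profile,

$$
V(\theta)=\mathbb E_\xi\inf_\phi\mathcal L_{\mathcal D}(\theta,\phi,\xi)=\mathbb E_\xi\big[\mathcal L_{\mathcal D}(\theta,\phi_\xi,\xi)-|c|\,h_\xi(\theta,\phi_\xi)\big].\tag{1}
$$

Fixing one profile in (1), Assumption 4.3 and compactness show that $V$ is bounded. Let $D_V=\sup_\Theta V-V(\theta^0)$.

**Lemma 4.5 (Frozen attack).** *Under Assumptions 4.2–4.4, for all $\theta,\theta'\in\Theta$ and every attack profile $\boldsymbol\phi$,*

$$
V(\theta')-V(\theta)\ge\langle g(\theta,\boldsymbol\phi),\theta'-\theta\rangle-\frac{3L}4\|\theta'-\theta\|^2-\frac{3|c|}{2\mu}\,\mathbb E_\xi\|\nabla_\phi\mathcal L_{\mathcal A}(\theta,\phi_\xi,\xi)\|^2 .
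$$

The last term is the attacker's squared residual, which Definition 4.1 requires us to control anyway.

### 4.4 Non-Asymptotic Iteration Complexity

**Assumption 4.6 (Attacker's gradient error).** For all $t,k,\xi$, we have $\mathbb E[\|z^t_\xi(k)\|^2\mid S]\le\sigma^2/N_b$, where $S=(S_0,S_1,\dots)$.

The type batches can be drawn in advance. So this holds for unbiased estimates of variance at most $\sigma^2/N_b$ computed from fresh trajectories, as in the original analysis. Put

$$
G=\ell D_\Theta+\max\Big\{1,\ \max_\xi\|\nabla_\phi\mathcal L_{\mathcal A}(\theta^0,\phi^{\rm init}_\xi,\xi)\|\Big\}.
$$

**Lemma 4.7 (Inner loop).** *Let Assumptions 4.3, 4.4 and 4.6 hold, let $0<\kappa_{\mathcal A}\le1/L_{21}$, and let $\delta\in(0,1]$. If*

$$
N_{\mathcal A}\ge\frac1{\kappa_{\mathcal A}\mu}\log\frac{2G^2}{\kappa_{\mathcal A}\mu\delta^2},
\qquad
N_b\ge\frac{2\sigma^2}{\kappa_{\mathcal A}\mu\delta^2},\tag{2}
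$$

*then $\mathbb E\|\nabla_\phi\mathcal L_{\mathcal A}(\theta^t,\phi^t_\xi,\xi)\|^2\le\delta^2$ for all $t$ and $\xi$.*

**Theorem 4.8.** *Let Assumptions 4.2–4.4 and 4.6 hold. Fix step sizes $0<\kappa_{\mathcal A}\le1/L_{21}$ and $0<\kappa_{\mathcal D}\le1/L$. Given $\varepsilon\in(0,1)$, put*

$$
s=\min\Big\{\frac\varepsilon3,\frac1{\kappa_{\mathcal D}}\Big\},
\qquad
\delta^2=s^2\min\Big\{1,\frac{\kappa_{\mathcal D}\mu}{3|c|}\Big\}.
$$

*Suppose that (2) holds, that $\mathbb E\|e^t\|^2\le s^2/3$ for all $t$, and that $N_{\mathcal D}\ge\max\{1,\,2D_V/(\kappa_{\mathcal D}s^2)\}$. Then $(\theta^t,\boldsymbol\phi^t)$ is an $\varepsilon$-meta-FOSE for some $t<N_{\mathcal D}$, and also for an independent, uniformly random $t<N_{\mathcal D}$. In particular, it suffices to take*

$$
N_{\mathcal D}=O(\varepsilon^{-2}),\qquad N_{\mathcal A}=O(\log\varepsilon^{-1}),\qquad N_b=O(\varepsilon^{-2}).
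$$

Pan et al. set aside the defender's sampling error (see their Appendix A), which is the case $e^t=0$. Since (2) permits any larger batch, their guarantee with $N_b$ of order $\varepsilon^{-4}$ follows. Our condition on $e^t$ also holds when the defender averages $K\ge3\sigma_{\mathcal D}^2/s^2$ conditionally independent unbiased estimates of $g(\theta^t,\boldsymbol\phi^t)$, each of variance at most $\sigma_{\mathcal D}^2$.

## 5 Conclusion and Future Work

The convergence of meta-SL follows from a bound on how much the attacker can regain after one defender step. The location of the new best response plays no role. Strict competitiveness enters through (1), which turns the attacker's possible gain into the defender's possible loss. An extension to general-sum games would need a substitute for this identity.

## A Further Justification of the Statement

This appendix compares Theorem 4.8 with the wording of Pan et al. The proofs in Appendix B do not depend on it.

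**The defender's condition must be averaged.** Their Definition 4.1, as printed, asks for defender stationarity against each type separately. Their existence and convergence proofs both use the average over $Q$, as we do. The separate conditions can be impossible to satisfy.

Take one state, $H=1$ and $\Xi=\{0,1\}$. Type $\xi$ has the single action $\xi$. The defender plays $1$ with probability $\theta\in[1/4,3/4]$, and $0$ otherwise. Let $r_{\mathcal D}=-r_{\mathcal A}$ equal $-1$ if the actions differ and $0$ if they agree.

The policy gradient estimate is unbiased and bounded by $4$, so for $\eta\le1/16$ the adapted parameter stays in $[0,1]$. Since $J_{\mathcal D}$ is affine in $\theta$,

$$
\mathcal L_{\mathcal D}(\theta,\phi,0)=-\gamma\theta+\eta\gamma^2,\qquad
\mathcal L_{\mathcal D}(\theta,\phi,1)=-\gamma(1-\theta)+\eta\gamma^2 .
$$

These utilities satisfy all the original assumptions. The two separate residuals are $\gamma(\theta-1/4)$ and $\gamma(3/4-\theta)$. They sum to $\gamma/2$, so they cannot both be below $\gamma/4$, even in expectation.

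**The defender's error must be controlled.** In the same game, let $Q(1)=2/3$ and $\theta^0=1/4$. Then $R=\frac\gamma3(\frac34-\theta)$. Suppose the defender averages the exact gradients of a fixed number $K$ of sampled types. With probability $3^{-K}$, all of them are type $0$, and then $\frac34-\theta^{t+1}\ge\min\{\frac12,\kappa_{\mathcal D}\gamma\}$. So for a fixed step size, the expected residual stays bounded away from zero.

**The omitted hypotheses and the printed step sizes.** Pan et al. additionally assume a PL inequality for *maximizing* $\mathcal L_{\mathcal D}$ in $\phi$, a bound on $\nabla_\phi\mathcal L_{\mathcal D}$, and $r_{\mathcal D}\le0$. Under Assumptions 4.2–4.4, any one of these makes $h=h_\xi(\theta,\cdot)$ bounded. The first and third bound $\mathcal L_{\mathcal D}(\theta,\cdot,\xi)$ from above, and the second bounds the right side of Assumption 4.3. But smoothness and the PL inequality give

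$$
h\big(\phi+\nabla h(\phi)/L_{21}\big)\ge h(\phi)+\frac{\|\nabla h(\phi)\|^2}{2L_{21}}\ge\Big(1+\frac\mu{L_{21}}\Big)h(\phi).
$$

Taking suprema shows that a bounded $h$ vanishes identically.

The full original list of hypotheses therefore forces $\nabla_\phi\mathcal L_{\mathcal A}\equiv0$. In that case we may take $\ell=0$ and $L=L_{11}$, and the conclusion of Lemma 4.7 holds whatever the inner loop does. Our proof thus also covers the printed step sizes $\kappa_{\mathcal A}=1/L_{22}$ and $\kappa_{\mathcal D}=1/(L_{11}+L_{12}L_{21}/\mu)$, with any $N_{\mathcal A}$ and $N_b$. It likewise covers the inner loop of their pseudocode, which holds the adapted defense fixed, and whose gradient their proof identifies with $\nabla_\phi\mathcal L_{\mathcal A}$.

Our own assumptions do not force this degeneracy. For example, they hold for $\mathcal L_{\mathcal D}=-\mathcal L_{\mathcal A}=b_\xi(\theta)+\frac12\|A_\xi(\phi-\theta)\|^2$, with any smooth $b_\xi$ and any matrices $A_\xi$. For games with bounded rewards, where a global PL condition is too strong, Appendix B needs the inequality only at the pairs $(\theta^t,\phi^t_\xi(k))$ and $(\theta^{t+1},\phi^t_\xi)$, almost surely.

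## B Theoretical Results

We use two textbook facts. If $f$ has an $M$-Lipschitz gradient on a convex set containing $x$ and $y$, then

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac M2\|y-x\|^2.\tag{3}
$$

For every $x$ and every $y\in\Theta$,

$$
\langle x-\Pi_\Theta x,\ y-\Pi_\Theta x\rangle\le0.\tag{4}
$$

### B.1 Proof of Lemma 4.5

Let $r=\|\theta'-\theta\|$. Apply (1) at $\theta'$ and at $\theta$ with the same profile. Using (3) for $\mathcal L_{\mathcal D}$, and $h_\xi(\theta,\phi_\xi)\ge0$, we get

$$
V(\theta')-V(\theta)\ge\langle g(\theta,\boldsymbol\phi),\theta'-\theta\rangle-\tfrac12L_{11}r^2-|c|\,\mathbb E_\xi h_\xi(\theta',\phi_\xi).
$$

Let $a_\xi=\|\nabla_\phi\mathcal L_{\mathcal A}(\theta,\phi_\xi,\xi)\|$. The attacker's gradient at $(\theta',\phi_\xi)$ has norm at most $a_\xi+\ell r$, so the PL inequality there gives

$$
h_\xi(\theta',\phi_\xi)\le\frac{(a_\xi+\ell r)^2}{2\mu}\le\frac{3a_\xi^2}{2\mu}+\frac{3\ell^2r^2}{4\mu}.
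$$

The last step uses $(a+b)^2\le3a^2+\frac32b^2$. Substituting into the first display proves the lemma. ∎

### B.2 Proof of Lemma 4.7

We prove the bound conditionally on $S$, by induction on $t$. All expectations in this proof are conditional on $S$. Fix $\xi$ and write $h=h_\xi(\theta^t,\cdot)$, $\phi_k=\phi^t_\xi(k)$, $\kappa=\kappa_{\mathcal A}$ and $N=N_{\mathcal A}$. Note that $\nabla h=-\nabla_\phi\mathcal L_{\mathcal A}(\theta^t,\cdot,\xi)$.

The starting point $\phi_0$ is either $\phi_\xi^{\rm init}$ or the output of an earlier loop, whose index is determined by $S$. Changing the defense changes the attacker's gradient by at most $\ell D_\Theta$. The induction hypothesis, $\delta\le1$ and the triangle inequality in $L^2$ therefore give $\mathbb E\|\nabla h(\phi_0)\|^2\le G^2$. By the PL inequality, $\mathbb E h(\phi_0)\le G^2/(2\mu)$.

For any $\phi$ and $z$, (3) with $M=1/\kappa$ gives

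$$
0\le h\big(\phi-\kappa\nabla h(\phi)+\kappa z\big)\le h(\phi)-\tfrac\kappa2\|\nabla h(\phi)\|^2+\tfrac\kappa2\|z\|^2.\tag{5}
$$

Taking $z=z^t_\xi(k)$ and using the PL inequality,

$$
\mathbb E h(\phi_{k+1})\le(1-\kappa\mu)\,\mathbb E h(\phi_k)+\frac{\kappa\sigma^2}{2N_b}.
$$

Taking $z=0$ in (5) gives $\|\nabla h\|^2\le2h/\kappa$. Unrolling the recursion and applying (2),

$$
\mathbb E\|\nabla h(\phi_N)\|^2\le\frac2\kappa\,\mathbb E h(\phi_N)\le\frac1{\kappa\mu}\Big(G^2\exp(-\kappa\mu N)+\frac{\sigma^2}{N_b}\Big)\le\delta^2 .\qquad∎
$$

### B.3 Proof of Theorem 4.8

Since $\delta\le\varepsilon$, Lemma 4.7 and Jensen's inequality give the attacker's condition at every iteration. It remains to bound the average of $\mathbb E R_t$, where $R_t=R(\theta^t,\boldsymbol\phi^t)$.

Fix $t$ and a realization of the run. Write $g=g(\theta^t,\boldsymbol\phi^t)$, $e=e^t$ and $\theta^{t+1}=\theta^t+\kappa_{\mathcal D}p$. Let $u$ attain the maximum defining $R_t$, and put $w=su$. Then $\|w\|\le s$ and $\langle g,w\rangle=sR_t$. Since $\kappa_{\mathcal D}s\le1$ and $\Theta$ is convex, $y=\theta^t+\kappa_{\mathcal D}w$ lies in $\Theta$.

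With this $y$ and $x=\theta^t+\kappa_{\mathcal D}(g+e)$, inequality (4) reads $\langle g+e-p,\,w-p\rangle\le0$. Rearranging and completing the square,

$$
\begin{aligned}
\langle g,p\rangle-sR_t&\ge\langle p-e,\,p-w\rangle\\
&=\tfrac34\|p\|^2-\tfrac32\big(\|e\|^2+\|w\|^2\big)+\big\|\tfrac12p-e-w\big\|^2+\tfrac12\|e-w\|^2\\
&\ge\tfrac34\|p\|^2-\tfrac32\big(\|e\|^2+s^2\big).
\end{aligned}
$$

Insert this into Lemma 4.5 with $\theta=\theta^t$, $\theta'=\theta^{t+1}$ and $\boldsymbol\phi=\boldsymbol\phi^t$. Since $\kappa_{\mathcal D}L\le1$, the terms in $\|p\|^2$ can be dropped, leaving

$$
sR_t\le\frac{V(\theta^{t+1})-V(\theta^t)}{\kappa_{\mathcal D}}+\frac32s^2+\frac32\|e^t\|^2+\frac{3|c|}{2\kappa_{\mathcal D}\mu}\,\mathbb E_\xi\|\nabla_\phi\mathcal L_{\mathcal A}(\theta^t,\phi^t_\xi,\xi)\|^2 .
$$

Each of the last two terms has expectation at most $s^2/2$, by the hypothesis on $e^t$ and by Lemma 4.7. Take expectations and average over $t$. The values of $V$ telescope, so

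$$
\frac{s}{N_{\mathcal D}}\sum_{t=0}^{N_{\mathcal D}-1}\mathbb E R_t\le\frac{D_V}{\kappa_{\mathcal D}N_{\mathcal D}}+\frac52s^2\le3s^2 .
$$

The average of $\mathbb E R_t$ is therefore at most $3s\le\varepsilon$. This proves the claim for a uniformly random $t$, and hence for at least one fixed $t$. ∎

## C Related Works

**Meta-Stackelberg learning.** The model, the algorithm and the complexity theorem are due to Pan et al. (2023). The expanded treatment by Li et al. (2024) states the same $O(\varepsilon^{-2})$ iteration bound and $O(\varepsilon^{-4})$ sample bound.

**First-order methods for PL games.** Sanjabi et al. (2018) and Nouiehed et al. (2019) analyze multi-step gradient descent ascent as an inexact gradient method on the value function. Pan et al. adapt that analysis. The table compares its steps with ours.

| Step | Nouiehed et al.; Pan et al. | This paper |
|---|---|---|
| PL implies quadratic growth | cited theorem | not needed |
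| Lipschitz stability of best responses | required | not needed |
| Danskin-type formula for $\nabla V$ | required | not needed |
| Quadratic bound on $V$ | from the three steps above | two inequalities (B.1) |
| Inner-loop contraction | required | B.2 |
| Bound on $\lVert g-\nabla V\rVert$ | from quadratic growth | not needed |
| Telescoping | uses a bound on $\lVert\nabla V\rVert$ | B.3, without such a bound |

The single-loop analysis of Yang et al. (2022) also relies on the smoothness of the value function, which it imports from Nouiehed et al. Our smaller batch improves the bound stated for meta-SL, but its order is familiar in minimax optimization. Lin et al. (2020) use batches of size $O(\varepsilon^{-2})$ under strong concavity, and Yang et al. obtain $O(\varepsilon^{-4})$ total samples under the PL condition.

**Gradient-norm bounds on the value function.** The closest precedents for Lemma 4.5 bound $\max_y f(x,y)$ by $f$ plus a multiple of $\|\nabla_yf\|^2$. Ma et al. (2026) use this expression as a line-search potential when $f$ is strongly concave in $y$, and they differentiate it using second derivatives of $f$. Rankawat et al. (2026, Lemmas 2 and 3) use a two-sided version under PL conditions for both players. They show that a gradient step decreases it when the auxiliary responses are accurate, and they design a deterministic, unconstrained algorithm around this fact. Lemma 4.5 rests on the same bound. We apply it to increments of $V$ itself, so no auxiliary potential is needed, and we use it for a projected stochastic method with a PL condition on one side only.

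**Standard ingredients.** Lemma 4.5 is a one-sided inexact-oracle inequality in the spirit of Devolder et al. (2014) and Dvurechensky (2017). The recursion in B.2 is the argument of Polyak (1963) and Karimi et al. (2016), with gradient errors handled as in Ajalloeian and Stich (2020). Section B.3 is a variant of the usual analysis of projected stochastic gradients (Ghadimi et al., 2016). The conflict between bounded gradients and a global PL inequality, used only in Appendix A, is known in other settings; see, for example, Sontag (2026).
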